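# Vector quantiles and optimal transport, from additivity to optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quantile models make sense because a sum of quantile functions is again a quantile function. We show that, for samples of vectors, this property alone leads to optimal transport. Consider any measurable rule for arranging $n$ points of $\mathbb R^d$ in a list. If the sum of two sorted lists is always sorted then, up to ties, the rule is an optimal assignment to a fixed grid, possibly followed by further optimal assignments among the points sent to the same grid point. No reference measure, cost, monotonicity or continuity is assumed. The proof classifies the convex fundamental domains of the symmetric group acting on $(\mathbb R^d)^n$. Under additional assumptions on a continuum of ranks, we recover the specification of vector quantile regression.

*Keywords:* vector quantile regression, multivariate ranks, comonotonic additivity, optimal assignment, fundamental domains

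*JEL Classification:* C14, C51, C60

## 1. Introduction

In the quantile regression of Koenker and Bassett (1978), the conditional quantile function of a scalar outcome is written
$$Q(x,t)=\alpha(t)+\beta(t)^\top x .$$
At the midpoint of two covariate values, the model predicts the average of the two quantile functions. This average is itself a quantile function, because nondecreasing functions form a convex cone. In a sample, the same fact says that the sum of two sorted lists is sorted.

For an outcome in $\mathbb R^d$, one must first decide what a quantile is. Carlier, Chernozhukov and Galichon (2016, 2017) and Carlier, Chernozhukov, De Bie and Galichon (2020) choose a reference distribution and maximize the correlation of the outcome with a variable $U$ having that distribution. Quantiles are then gradients of convex functions, by Brenier (1991), and the linear model becomes
$$Y=\nabla\varphi(U)+Db(U)^\top X. \tag{1.1}$$
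In a sample, one chooses a grid $u_1,\dots,u_n$ and arranges the observations so as to maximize
$$\sum_i u_i\cdot y_i. \tag{1.2}$$
This is also the construction of multivariate ranks in Chernozhukov et al. (2017) and Hallin et al. (2021). Lists sorted in this way are again stable under addition.

It is natural to ask whether some other notion of vector quantile would support a linear model equally well. Our main result, Theorem 2.3, answers this for every $n$ and $d$: *every additive way of sorting vectors consists in solving (1.2), possibly several times in succession*. The grid and the variational principle are part of the conclusion. The successive versions include the discrete Knothe–Rosenblatt rearrangement, whose continuous counterpart was obtained as a limit of Brenier maps by Carlier, Galichon and Santambrogio (2010).

The closest characterization we know of is due to Ekeland, Galichon and Henry (2012). They identify maximal correlation functionals among risk measures, so a numerical criterion is given from the start. Here there is none. In decision theory, Young (1975), Myerson (1995) and Gilboa and Schmeidler (2003) derive scores from convexity of decision regions. We borrow their first step, which is to separate the regions pairwise. They then use either symmetry under all permutations of the alternatives, or a complete ranking of the alternatives together with a diversity axiom. Neither is available when the alternatives are the $n!$ assignments and only the chosen one is seen. In geometric terms, the cones we obtain are generalized Dirichlet domains in the sense of Verschae, Villagra and von Niederhäusern (2023). Theorem 2.5 shows that their construction is exhaustive for the group permuting $n$ vectors.

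The main theorem concerns finitely many ranks. The continuum statement in Section 6 needs further hypotheses, and we do not classify population quantiles under additivity alone.

Section 2 states the theorem and Section 3 sets up an induction on $n$. Section 4 proves that sorted lists are optimal for any grid consistent with their pairwise comparisons. Section 5 proves that such a grid exists. Section 6 returns to regression. A combinatorial lemma is proved in the appendix.

## 2. Two ways of defining sample quantiles

Let $I$ be a set of $n$ *ranks*. A *list* is an element $y=(y_i)_{i\in I}$ of $V:=(\mathbb R^d)^I$. Its *rearrangements* are the lists $y\circ\sigma$, where $\sigma$ is a permutation of $I$. We set $\langle u,y\rangle=\sum_i u_i\cdot y_i$, and write $v\mathbf 1_A$ for the list equal to $v$ on $A$ and to $0$ elsewhere.

### 2.1. Additive rules

**Definition 2.1.** A *sorting rule* is a Lebesgue measurable set $\mathcal S\subset V$ which contains exactly one element of the set of rearrangements of each list. It is *additive* if $\mathcal S+\mathcal S\subset\mathcal S$.

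The elements of $\mathcal S$ are the sorted lists, that is, the sample quantile functions. Linear interpolation in a covariate asks that $\mathcal S$ be convex, and this implies additivity. Indeed $0\in\mathcal S$, so if $y\in\mathcal S$ and $z$ is the sorted version of $2y$, then $z/2\in\mathcal S$ and hence $z=2y$.

### 2.2. Transport rules

A *grid* is an element $u$ of $V$, with repetitions allowed. The lists which are *optimal* for $u$ form the convex cone
$$D(u):=\{y:\ \langle u,y\rangle\ge\langle u,y\circ\sigma\rangle\ \text{ for all }\sigma\}.$$

**Definition 2.2.** A *nested grid* is a sequence of grids $\mathbf u=(u^1,\dots,u^r)$ such that $i\mapsto(u^1_i,\dots,u^r_i)$ is injective. Its *blocks of order $s$* are the level sets of $(u^1,\dots,u^{s-1})$, the only block of order $1$ being $I$. We set
$$D(\mathbf u):=\{y:\ y|_J\in D(u^s|_J)\text{ for every $s$ and every block $J$ of order $s$}\}.$$

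The case $r=1$ is (1.2) with distinct grid points. The Knothe–Rosenblatt rule in the plane has $r=2$: it forms groups according to the first coordinate and sorts each group by the second. For almost every sample, a nested rule agrees with (1.2) for the grid $u^1+\varepsilon u^2+\dots+\varepsilon^{r-1}u^r$ once $\varepsilon$ is small enough.

**Theorem 2.3.** *For every additive sorting rule $\mathcal S$ there is a nested grid $\mathbf u$ with $\overline{\mathcal S}=D(\mathbf u)$. Outside a finite union of hyperplanes, the sorted version of a list is its only rearrangement in $D(\mathbf u)$. Conversely, every nested grid arises in this way.*

We deduce this from a geometric statement.

**Definition 2.4.** A *chamber* is a closed convex cone $C\subset V$ such that

1. every list has a rearrangement in $C$;
2. for $\sigma\ne\mathrm{id}$, the set $\{y\in C:\ y\circ\sigma\in C\}$ has empty interior.

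**Theorem 2.5.** *The chambers are exactly the cones $D(\mathbf u)$.*

*Proof of the converse parts.* Given $\mathbf u$, append a basis of $V$ to $u^1,\dots,u^r$. Call a list sorted if it maximizes $(\langle u^1,\cdot\rangle,\langle u^2,\cdot\rangle,\dots)$ lexicographically among its rearrangements. This is an additive sorting rule contained in $D(\mathbf u)$, so $D(\mathbf u)$ satisfies condition 1.

For $\sigma\neq\mathrm{id}$, let $s$ be the first index with $u^s\circ\sigma\ne u^s$. Then $\sigma$ preserves the blocks of order $s$. If $y$ and $y\circ\sigma$ lie in $D(\mathbf u)$, it follows that $\langle u^s,y-y\circ\sigma\rangle=0$, which is the equation of a hyperplane. This gives condition 2 and uniqueness outside finitely many hyperplanes. In particular, the sorted lists are dense in $D(\mathbf u)$. ∎

*Proof of Theorem 2.3 from Theorem 2.5.* It suffices to show that $C:=\overline{\mathcal S}$ is a chamber. For a positive integer $m$, additivity and uniqueness give $y\in\mathcal S\iff my\in\mathcal S$. Hence $C$ is a convex cone, and it satisfies condition 1.

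Since $\mathcal S$ has positive measure, $\mathcal S+\mathcal S$ contains an open ball $O$, by Steinhaus's theorem. If $y\in\operatorname{int}C$, the open set $y-O/m$ lies in $C$ for large $m$, so it meets $\mathcal S$. Thus $y\in\mathcal S+O/m\subset\mathcal S$. If condition 2 failed, some list with distinct entries would have two different rearrangements in $\operatorname{int}C\subset\mathcal S$. ∎

## 3. Pairwise comparisons and extreme ranks

In Sections 3 to 5, $C$ is a chamber. By condition 1 it has nonempty interior and contains the constant lists.

### 3.1. Directions

**Lemma 3.1.** *For each $\sigma\ne\mathrm{id}$ there is a nonzero $\ell^\sigma\in V$ such that*
$$\langle\ell^\sigma,y\rangle\ge0\ \text{ if }y\in C,\qquad \langle\ell^\sigma,y\rangle\le0\ \text{ if }y\circ\sigma\in C. \tag{3.1}$$
*The cone $C$ is polyhedral. For $i\ne j$ there is a unique unit vector $e_{ij}=-e_{ji}$ such that*
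$$e_{ij}\cdot(y_i-y_j)\ge0\quad\text{for all }y\in C. \tag{3.2}$$

*Proof.* Two convex cones with disjoint nonempty interiors can be separated, which gives (3.1). If all the numbers $\langle\ell^\sigma,y\rangle$ are positive, condition 1 forces $y\in C$. So $C$ is the intersection of the half-spaces $\langle\ell^\sigma,\cdot\rangle\ge0$.

For the transposition $\tau=(ij)$, the form
$$\langle\ell^\tau,y-y\circ\tau\rangle=(\ell^\tau_i-\ell^\tau_j)\cdot(y_i-y_j)$$
is positive on $\operatorname{int}C$, which gives (3.2). If two different unit vectors $e,e'$ satisfied (3.2), take $v$ with $v\cdot e>0>v\cdot e'$. No rearrangement of $(v,2v,\dots,nv)$ could then lie in $C$. ∎

Call a list *monotone* if it satisfies all the inequalities (3.2). By condition 1, *a list belongs to $C$ as soon as no other rearrangement of it is monotone.*

Call $v\in\mathbb R^d$ *generic* if it is orthogonal to no $e_{ij}$, and then write $i\succ_v j$ when $v\cdot e_{ij}>0$. Sorting $(v,2v,\dots,nv)$ shows that $\succ_v$ is a total order. If $A$ is an upper set for this order, then $v\mathbf 1_A\in C$.

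A grid $u$ on $J\subset I$ is *compatible* if $u_i-u_j\in\mathbb R_+e_{ij}$ for all distinct $i,j\in J$, where $\mathbb R_+=[0,\infty)$. For such a grid,
$$u_i=u_j\ \text{ and }\ e_{ki}\ne e_{kj}\quad\Longrightarrow\quad u_k=u_i. \tag{3.3}$$

We use the following terms.

- $J$ is *realizable* if it carries a nonconstant compatible grid.
- $J$ *splits* if it has a partition into nonempty sets $A,A'$ such that $e_{ij}$ is the same vector $w$ for all $i\in A$, $j\in A'$. It is then realized by $w\mathbf 1_A$.
- A triple is *rigid* if its three directions are not all parallel. Its compatible grids then form a single ray, up to translation.

Every triple is realizable. Indeed, by transitivity no $v$ has positive product with each of $e_{ij},e_{jk},e_{ki}$, so $0$ lies in their convex hull.

### 3.2. Deleting an extreme rank

A rank is *extreme* if it is the top of some order $\succ_v$. Bottoms are extreme too, as one sees by changing $v$ into $-v$. We record that
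$$e_{im}=e_{mj}\quad\Longrightarrow\quad e_{ij}=e_{im}\ \text{ and $m$ is not extreme}, \tag{3.4}$$
because $m$ then lies between $i$ and $j$ in every order.

**Lemma 3.2.** *If $k$ is extreme, the projection $C_{-k}$ of $C$ on the ranks $I\setminus k$ is a chamber, with the same directions.*

*Proof.* The projection is polyhedral, hence closed. Let $k$ be the top of $\succ_v$. Add the point $tv$ to any $n-1$ points. For large $t$, a monotone arrangement must give it the rank $k$. This proves condition 1.

Suppose that $z$ and $z\circ\sigma$ are interior to $C_{-k}$. They lift to interior points $(a,z)$ and $(a',z\circ\sigma)$ of $C$. For large $t$, the lists $(tv-a)\mathbf 1_k$ and $(tv-a')\mathbf 1_k$ are in $C$. Hence $(tv,z)$ and $(tv,z\circ\sigma)$ are interior to $C$, and $\sigma=\mathrm{id}$. ∎

### 3.3. The induction

**Proposition 3.3.** *Every chamber has the following properties.*

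**(A)** *Every set of at least two ranks is realizable.*

**(B)** *$C\subset D(u)$ for every compatible grid $u$ on $I$.*

**(C)** *If $y,y'\in\operatorname{int}C$, and $\pi$ is a permutation of $J\subset I$ with $y'_i=y_{\pi(i)}$ for all $i\in J$, then $\pi=\mathrm{id}$.*

*Proof.* We argue by induction on $n$, for all $d$ at once, the case $n=1$ being trivial. Assuming the proposition for $n-1$ ranks, Section 4 proves (B), and Section 5 proves that $I$ carries a nonconstant compatible grid $u$.

Each level set of $u$ misses an extreme rank. Indeed, if $v$ is generic and $v\cdot u$ is nonconstant, the top and bottom of $\succ_v$ have different values of $u$. So a set $J$ is either realized by $u$ or covered by the induction hypothesis for some $C_{-k}$. This proves (A).

In (C), the linear form $\sum_{i\in J}u_i\cdot(y_i-y_{\pi(i)})$ is nonnegative on $C$, by (B). It is nonpositive at the interior point $y$, by optimality of $y'$. It therefore vanishes identically, so $\pi$ preserves the level sets of $u$ in $J$. The induction hypothesis applies to each of them. ∎

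*Proof of Theorem 2.5.* We use induction on $n$. Take a nonconstant compatible grid $u$ and one of its level sets $J$. Any strictly larger set of ranks has an extreme rank outside $J$, by the argument just given. Repeated use of Lemma 3.2 shows that the projection of $C$ on $J$ is a chamber, so it is given by a nested grid.

Placing these nested grids after $u$ and using (B), we obtain $C\subset D(\mathbf u)$ for a nested grid $\mathbf u$. An interior point of $D(\mathbf u)$ has no other rearrangement in $D(\mathbf u)$, so it belongs to $C$. Hence $C=D(\mathbf u)$. ∎

This construction uses only the vectors $e_{ij}$. Up to ties, an additive rule is therefore determined by the way it sorts collinear samples.

## 4. From pairwise comparisons to optimality

We prove (B), assuming Proposition 3.3 for $n-1$ ranks. If $u$ is collinear, every monotone list is optimal by the rearrangement inequality. So assume that $u$ is not collinear, and suppose that $C\not\subset D(u)$.

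The idea is to examine a nonoptimal extreme ray of $C$. We shall find a $d$-dimensional space of perturbations along which only two arrangements compete. The hyperplane between them supplies too many directions for the ray to be extreme.

Let $L=C\cap(-C)$. Choose a face $\Phi$ of $C$ of least dimension among those not contained in $D(u)$, and take $y\in\Phi\setminus D(u)$. The proper faces of $\Phi$ lie in $D(u)$, so $y$ is relatively interior to $\Phi$. A face of dimension at least $\dim L+2$ is generated by its proper faces. Hence
$$\operatorname{span}\Phi=\mathbb Ry+L. \tag{4.1}$$
Put $\Sigma=\{\sigma:\ y\circ\sigma\in C\}$. We read $\sigma(i)$ as the observation which receives rank $i$. Fix two distinct extreme ranks $k$ and $k'$.

### 4.1. Two systems of multipliers

A *$k$-matching omitting $m$* is a bijection $\sigma:I\setminus k\to I\setminus m$. It is *optimal* if it maximizes $\sum_{i\ne k}u_i\cdot y_{\sigma(i)}$ for that $m$. The following fact is known from the theory of matching fields of Sturmfels and Zelevinsky (1993). We include its proof.

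**Lemma 4.1.** *There is $\psi\in\mathbb R^I$ such that every optimal $k$-matching, whichever observation it omits, sends each $i\neq k$ into*
$$\Gamma(i):=\operatorname*{argmax}_{j\in I}\,(u_i\cdot y_j+\psi_j).$$

*Proof.* Consider the transport problem with gains $u_i\cdot y_j$, mass $1$ on each rank $i\ne k$, and mass $1-1/n$ on each observation. Adding a row with entries $1/n$ turns any plan into a doubly stochastic matrix. By Birkhoff's theorem, the plan is a mixture of $k$-matchings in which each observation is omitted with total weight $1/n$.

Consequently, any average of $n$ optimal $k$-matchings, one for each $m$, is an optimal plan. Complementary slackness with a fixed dual solution gives the claim. ∎

Define $\psi'$ and $\Gamma'$ in the same way for $k'$, and set $\delta=\psi-\psi'$. Adding the two defining inequalities gives
$$j\in\Gamma(i),\ j'\in\Gamma'(i)\quad\Longrightarrow\quad\delta_j\ge\delta_{j'}. \tag{4.2}$$
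By (B) for $C_{-k}$ and $C_{-k'}$, every $\sigma\in\Sigma$ satisfies
$$\sigma(i)\in\Gamma(i)\ \ (i\ne k),\qquad\sigma(i)\in\Gamma'(i)\ \ (i\ne k'). \tag{4.3}$$
This applies in particular to $\sigma=\mathrm{id}$. If $\delta$ were constant, we would have $i\in\Gamma(i)$ for every $i$, and $y$ would be optimal. Thus $T:=\operatorname{argmax}\delta$ is a proper subset of $I$.

**Lemma 4.2.** *We have $\delta_k\ne\delta_{k'}$. For each $\sigma\in\Sigma$, the function $\delta\circ\sigma$ equals either $\delta$ or $\delta\circ(kk')$.*

*Proof.* By (4.2) and (4.3), $\delta_{\sigma(i)}=\delta_i$ for $i\ne k,k'$. This gives the second assertion.

Take an optimal $k$-matching omitting an element of $T$. Each $i\in T\setminus\{k,k'\}$ lies in $\Gamma'(i)$, so by (4.2) it is matched into $T$. Hence $|T\setminus\{k,k'\}|\le|T|-1$, and $T$ contains $k$ or $k'$. Symmetrically, so does $\operatorname{argmin}\delta$. ∎

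### 4.2. Only two arrangements compete

For $\sigma\in\Sigma$ let
$$K_\sigma=\{z:\ (y+tz)\circ\sigma\in C\text{ for small }t>0\}.$$
These polyhedral cones cover $V$ and have disjoint interiors. The largest subspace contained in $K_{\mathrm{id}}$ is $\operatorname{span}\Phi$. Let $\Lambda=\{v\mathbf 1_T:v\in\mathbb R^d\}$.

**Lemma 4.3.** *Each translate of $\Lambda$ meets the interiors of at most two cones $K_\sigma$.*

*Proof.* Suppose that $z\in\operatorname{int}K_\sigma$, that $z+v\mathbf 1_T\in\operatorname{int}K_{\sigma'}$, and that $\delta\circ\sigma=\delta\circ\sigma'$. By Lemma 4.2 it suffices to show that $\sigma=\sigma'$.

For small $t>0$, the lists $(y+tz)\circ\sigma$ and $(y+tz+tv\mathbf 1_T)\circ\sigma'$ are interior to $C$. Let $J$ be a level set of $\delta\circ\sigma$. Then $\sigma(J)=\sigma'(J)$, and $\mathbf 1_T$ is constant on this set. After subtracting a constant list, our two lists therefore differ on $J$ by the permutation $\sigma^{-1}\sigma'$.

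By Lemma 4.2, $J$ misses $k$ or $k'$. Property (C) for $C_{-k}$ or $C_{-k'}$ gives $\sigma=\sigma'$ on $J$. ∎

*Proof of (B).* Choose $z\in\operatorname{int}K_{\mathrm{id}}$ outside all facet hyperplanes of the cones $K_\sigma$. Points outside these hyperplanes are dense in $z+\Lambda$. By Lemma 4.3, this affine space is covered by $K_{\mathrm{id}}$ and at most one other cone.

Separating the two cones shows that $K_{\mathrm{id}}$ contains $z+\Lambda_0$, for a subspace $\Lambda_0$ of codimension at most one in $\Lambda$. By (4.1),
$$\Lambda_0\subset\mathbb Ry+L.$$

Suppose first that $\Lambda_0\subset L$. Then $\pm v\mathbf 1_T$ are monotone for all $v$ in a hyperplane. So the vectors $e_{ij}$ with $i\in T$, $j\notin T$ are all parallel, and $u$ is collinear. This was excluded.

Otherwise $y\notin L$, and $y=v\mathbf 1_T+l$ for some $v$ and some $l\in L$. The list $v\mathbf 1_T=y-l$ is monotone, so $v\cdot u_i\ge v\cdot u_j$ for $i\in T$, $j\notin T$. Thus $v\mathbf 1_T\in D(u)$. Also $l\in D(u)$, since $L$ is a proper face of $\Phi$. Hence $y\in D(u)$, a contradiction. ∎

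## 5. Existence of the reference grid

We prove that $I$ is realizable, assuming Proposition 3.3 for $n-1$ ranks.

### 5.1. Reduction to four ranks in the plane

If $d=1$, the set $I$ splits. If $d\ge3$, choose a plane $E$ such that no $\ell^\sigma$ vanishes on $E^I$, and such that the orthogonal projection $P$ on $E$ is injective on the span of the directions of any two or three ranks. These spans have dimension at most two, so almost every plane will do.

Then $C\cap E^I$ is a chamber with directions proportional to $Pe_{ij}$. A nonconstant compatible grid for it gives numbers $\lambda_{ij}=\lambda_{ji}\ge0$, not all zero, with
$$P(\lambda_{ij}e_{ij}+\lambda_{jk}e_{jk}+\lambda_{ki}e_{ki})=0$$
for all triples. By injectivity we may remove $P$. So $\lambda_{ij}e_{ij}=u_i-u_j$ for some grid $u$. **We may therefore assume $d=2$.**

The next lemma, proved in the appendix, is a form of the four-point description of limits of configurations due to Sinha (2004).

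**Lemma 5.1.** *If all subsets of three or four ranks are realizable, so is $I$.*

Let $H$ be the set of extreme ranks and $B=I\setminus H$. The sectors
$$N_k=\{v:\ v\cdot e_{kj}\ge0\text{ for all }j\ne k\},\qquad k\in H,$$
tile the plane, and $v\mathbf 1_k\in C$ for $v\in N_k$. If some $N_k$ is a half-plane, the vectors $e_{kj}$ are all equal and $I$ splits.

Otherwise, label $H=\{1,\dots,h\}$ cyclically, with $h\ge3$. Let $v_i$ be the unit vector common to $N_i$ and $N_{i+1}$. Then $v_i\perp e_{i,i+1}$. The vectors $e_{i,i-1}$ and $e_{i,i+1}$ are not parallel and generate the dual cone of $N_i$, which contains every $e_{ij}$. For any vector $\lambda$ we have
$$\lambda\cdot v\ge0\text{ on }N_i\ \text{ and }\ \lambda\cdot v\le0\text{ on }N_{i+1},\text{ for $v$ near }v_i\quad\Longrightarrow\quad\lambda\in\mathbb R_+e_{i,i+1}. \tag{5.1}$$

A set which misses an extreme rank is realizable by induction. By Lemma 5.1, only sets of four ranks containing $H$ remain. So we may assume that $h=4$ or $h=3$.

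### 5.2. Four extreme ranks

Indices are taken modulo $4$. Suppose that $H$ is not realizable.

**Step 1: each $a\in B$ lies between $1$ and $3$, and between $2$ and $4$, in every order.**

The set $H\cup a$ is not realizable either. Indeed, a nonconstant compatible grid on it would be constant on $H$, which would make $a$ extreme. For $k\in H$, take a nonconstant compatible grid $U^k$ on $(H\setminus k)\cup a$ with $U^k_a=0$. Call a pair $\{i,j\}\subset H$ *flat* if $\{i,j,a\}$ is not rigid. By (3.4), this means $e_{ia}=e_{aj}=e_{ij}$.

Suppose that no pair is flat. Write $i\trianglerighteq j$ if $|u_i|\ge|u_j|$ for the nonzero compatible grids on $\{i,j,a\}$ with $u_a=0$. This relation is total, and the grids $U^k$ show that it is transitive. Let $i$ be a greatest element. For $k\ne i$ we have $U^k_i\ne0$, so we can normalize $|U_i^k|=1$. By rigidity these three grids agree on their overlaps. Together they realize $H\cup a$, which is impossible.

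Suppose that $\{i,j\}$ is flat and the complementary pair $\{k,l\}$ is not. Multiply $U^i$ and $U^j$ by nonnegative numbers, not both zero, so that they agree on $\{k,l,a\}$. The combined grid is compatible on $\{i,j\}$ by flatness, which is again impossible.

Thus $H$ consists of two flat pairs. Their directions are not parallel, since otherwise $H$ would split by (3.4). Suppose that the pairs are $\{1,2\}$ and $\{3,4\}$, and choose $l\in\{3,4\}$ with $v_1\cdot e_{la}>0$. Near $v_1$ we have $1\succ l\succ a\succ2$ in $N_1$, and $2\succ l\succ a\succ1$ in $N_2$. By (5.1), $e_{1l}=e_{l2}$, contradicting (3.4). The pairs $\{2,3\}$, $\{4,1\}$ are excluded in the same way. This proves the step.

**Step 2: some lists in $C$.**

Since
$$v_{m-1}\cdot e_{m-1,m+1}\ge0\ge v_m\cdot e_{m-1,m+1}, \tag{5.2}$$
there is a unit vector $w_m\in N_m$ orthogonal to $e_{m-1,m+1}$. Opposite sectors meet only at $0$, so $w_{m+2}=-w_m$.

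Suppose that $w_1$ and $w_2$ are parallel. After relabeling, $w_1=w_2=v_1=-v_3$. The vectors $e_{12},e_{13},e_{42},e_{43}$ are then orthogonal to $v_1$ and have nonnegative product with $v_4$. They are therefore equal, and $H$ splits. So $w_1$ and $w_2$ are independent, and $w_m\cdot e_{m,m+2}>0$.

Let $\{i,j\}=\{m-1,m+1\}$ and consider the order given by $w_m+\varepsilon e_{ij}$ for small $\varepsilon>0$. We have $m\succ m+2$ and $i\succ j$. Both $e_{mj}$ and $e_{i,m+2}$ have nonnegative product with $w_m$, and by (3.4) neither equals $-e_{ij}$. Hence $m\succ j$ and $i\succ m+2$. By Step 1, $\{m,i\}$ is an upper set. Letting $\varepsilon\to0$ gives
$$w_m\mathbf 1_{\{m-1,m\}}\in C,\qquad w_m\mathbf 1_{\{m,m+1\}}\in C. \tag{5.3}$$

**Step 3: separation.**

Let $\gamma$ fix $B$ and send $i+1$ to $i$ on $H$. Put $\ell=\ell^\gamma$. The vectors $\ell_1,\dots,\ell_4$ are not all zero, since otherwise (3.1) would make $\ell$ vanish on $C$.

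By (3.1) and (5.1), $\ell_i\in\mathbb R_+e_{i,i+1}$. By (5.3), $w_m\cdot(\ell_{m-1}+\ell_m)=0$. So $\ell_1+\dots+\ell_4$ is orthogonal to $w_1$ and $w_2$, and hence vanishes. There is thus a nonconstant grid on $H$ with $u_i-u_{i+1}=\ell_i$.

The diagonal $u_{m-1}-u_{m+1}=\ell_{m-1}+\ell_m$ is parallel to $e_{m-1,m+1}$. It has nonnegative product with $v_{m-1}-v_m$, whereas $e_{m-1,m+1}$ has positive product with that vector by (5.2). The grid is therefore compatible, a contradiction.

### 5.3. Three extreme ranks

Indices are now taken modulo $3$. The three directions of $H$ are pairwise nonparallel, so $H$ is realized by a nondegenerate triangle $\Delta$ with vertices $p_1,p_2,p_3$.

For $b\in B$, the ray $R_i(b)=p_i-\mathbb R_+e_{ib}$ lies in the angle of $\Delta$ at $p_i$. In particular, $e_{1b},e_{2b},e_{3b}$ are distinct. If the three rays have a common point, then $H\cup b$ is realizable. Otherwise call $b$ *twisted*. We assume that a twisted rank $a$ exists and derive a contradiction.

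**Step 1: three partial grids.**

Let $\{i,j,k\}=H$. By induction, $I\setminus k$ has a nonconstant compatible grid. By (3.3) it separates $i$ and $j$, so we normalize it to take the values $p_i,p_j$ there. Denote its value at $b\in B$ by
$$x_k(b)\in R_i(b)\cap R_j(b)\subset\Delta .$$

The points $x_1(a),x_2(a),x_3(a)$ are distinct. They are not collinear, since a line through them would contain the three rays. Write
$$x_{i+1}(a)-x_{i+2}(a)=\mu_ie_{ia}. \tag{5.4}$$
Up to a factor, $\sum_i\mu_ie_{ia}=0$ is the only relation between the $e_{ia}$. As $a$ is not extreme, $0$ lies in their convex hull, so the $\mu_i$ have the same sign. Reversing the cyclic labeling if necessary, we take them positive. Then
$$\kappa_i(a):=\frac{|x_{i+1}(a)-p_i|}{|x_{i+2}(a)-p_i|}\in[0,1). \tag{5.5}$$

The lines of $R_i(a)$ and $R_{i-1}(a)$ meet only at $x_{i+1}(a)\ne p_{i-1}$. Hence
$$p_{i-1}\text{ is not on the line of }R_i(a). \tag{5.6}$$

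**Step 2: the ranks of $B$ are aligned with one vertex.**

Consider the identity
$$x_{i+1}(b)-p_i=\kappa_i(a)\,(x_{i+2}(b)-p_i), \tag{5.7}$$
and let $B_i\ni a$ be the set of $b\in B$ for which it holds.

For $b\in B_i$ we have $x_{i+2}(b)\ne p_i$. Otherwise the rays $R_{i+1}(b)$ and $R_{i+2}(b)$ would both pass through $p_i$, and all three $x_k(b)$ would equal $p_i$. The points $x_k(a)$ would then lie on the single ray $p_i+\mathbb R_+e_{ab}$.

It follows that if $b\in B_i$ and $\{i,b,b'\}$ is rigid, then $b'\in B_i$. So if $B_i\ne B$, all the vectors $e_{ib}$ with $b\in B$ equal $e_{ia}$, and all directions between $B_i$ and $B\setminus B_i$ are parallel to $e_{ia}$. This can happen for at most one $i$, because any two partitions of $B$ into two nonempty parts separate a common pair.

If instead $B_i=B$ for every $i$, then each $x_k(b)$ is the fixed point of a composition of three contractions. In that case $x_k(b)=x_k(a)$ and $e_{ib}=e_{ia}$ for all $i,k,b$.

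In both cases, after a cyclic relabeling, *(5.7) holds on $B$ for $i=2,3$, and $e_{1b}$ is a fixed vector $w$.*

Call $|x_2(b)-p_1|$ the *depth* of $b$. It determines all three points $x_k(b)$. If $b$ has smaller depth than $b'$, then $e_{bb'}=w$.

Let $B^*$ be the set of twisted ranks and $F=B\setminus B^*$. By (5.7) for $i=3$, every $b\in B^*$ has positive coefficients in (5.4). So (5.5) and (5.6) hold for it, and $x_2(b)$ is strictly closer to $p_1$ than $x_3(b)$ is.

If $b\in F$, the common point of its rays is $x_2(b)\ne p_3$, by (5.6). By (5.7), $x_1(b)\ne x_2(b)$. The rays $R_2(b)$ and $R_3(b)$ thus share two points, so they run along the side $p_2p_3$. Consequently
$$e_{2b}=e_{b3}\ \text{ for }b\in F,\qquad\text{and $F$ is strictly deeper than }B^*. \tag{5.8}$$

**Step 3: three lists in $C$.**

Set $G_1=\{1\}$, $G_2=\{2\}$ and $G_3=\{3\}\cup F$. Fix $m\in H$. We now let $a$ be an element of $B^*$ of least depth if $m=1$, and of greatest depth if $m=2$ or $3$. Let $M$ be the set of ranks with the same depth as $a$. They have the same directions to $H$ as $a$.

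Rotate the three vectors $\mu_ie_{ia}$ by a common right angle to obtain vectors $s_i$ with
$$s_1+s_2+s_3=0,\qquad s_i\cdot e_{i-1,a}>0=s_i\cdot e_{ia}>s_i\cdot e_{i+1,a}.$$
We claim that
$$-s_{m-1}\mathbf 1_{G_m}+s_{m+1}\mathbf 1_{G_{m+1}}\in C. \tag{5.9}$$

For small $\varepsilon>0$, the vectors $\tilde s_i=s_i+\varepsilon\mu_ie_{ia}$ are generic and have sum zero. Write $\succ_i$ for their orders. Since $s_i\cdot(p_{i-1}-p_i)=s_i\cdot(p_{i-1}-x_{i+1}(a))>0$, we have
$$i-1\ \succ_i\ i\ \succ_i\ M\ \succ_i\ i+1.$$
In particular, $i-1$ is the top of $I$ and $i+1$ is its bottom. Moreover $\tilde s_1\cdot w>0$, $\tilde s_2\cdot w>0$ and $\tilde s_3\cdot w<0$. So $\succ_1$ and $\succ_2$ put $1$ above $B$ and smaller depths above greater ones, while $\succ_3$ does the opposite.

For each of $m=1,2,3$, these facts and (5.8) give the following, where $Z=I\setminus(G_m\cup G_{m+1})$:

- (a) $G_m$ is a lower set for $\succ_{m-1}$;
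- (b) $G_{m+1}\cup\{m\}$ is an upper set for $\succ_{m+1}$;
- (c) $G_m\succ_mG_{m+1}$;
- (d) the lowest element $a'$ of $Z$ for $\succ_{m-1}$ belongs to $M$.

Put $\zeta=-\tilde s_{m-1}$ and $\zeta'=\tilde s_{m+1}$, so that $\zeta-\zeta'=\tilde s_m$. By (a)–(c), the list $\zeta\mathbf 1_{G_m}+\zeta'\mathbf 1_{G_{m+1}}$ is monotone. Suppose that it has another monotone rearrangement. For each rank whose value changes, draw an arrow from the old value to the new one. These arrows contain a directed cycle. Two ranks cannot exchange their values, as both lists are monotone, so the cycle has length three.

If the cycle is $\zeta\to0\to\zeta'\to\zeta$, a rank of $G_m$ receives $0$ while a rank of $G_{m+1}$ receives $\zeta$. This contradicts (a).

If the cycle is $\zeta\to\zeta'\to0\to\zeta$, a rank of $G_m$ receives $\zeta'$ while a rank of $G_{m+1}$ receives $0$. By (b), the former rank is $m$. Some rank of $Z$ receives $\zeta$, so $a'$ cannot receive $0$. It cannot receive $\zeta'$ either, as this would be an exchange. So it receives $\zeta$, and monotonicity gives $a'\succ_m m$. This contradicts (d).

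The list therefore belongs to $C$, and (5.9) follows as $\varepsilon\to0$.

**Step 4: separation.**

We have $v_2\cdot w<0$, and $v_2\cdot e_{3b}>0$ for $b\in B^*$ by (5.6). Together with (5.8), this shows that for generic $v$ near $v_2$,
$$2\succ F\succ3\succ B^*\succ1\ \text{ if }v\in N_2,\qquad G_3\text{ is an upper set if }v\in N_3. \tag{5.10}$$

Fix such a $v\in N_2$, and take $y\in\operatorname{int}C$ close to $v\mathbf 1_{\{2\}\cup F}$. By Lemma 3.2, used twice, the entries of $y$ on $I\setminus\{1,3\}$ can be arranged on $I\setminus\{1,2\}$ and completed to a list $y'\in C$. By (5.10), the entries close to $v$ land on $G_3$.

Define $\gamma$ by $y'_i=y_{\gamma(i)}$ on $I\setminus\{1,2\}$, with $\gamma(2)=1$ and $\gamma(1)=3$. Thus $\gamma(G_3)=\{2\}\cup F$. Let $\ell=\ell^\gamma$. The lists $y$ and $y'\circ\gamma^{-1}$ agree outside $\{1,3\}$, and
$$\langle\ell,y\rangle>0\ge\langle\ell,y'\circ\gamma^{-1}\rangle.$$
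Hence $(\ell_1,\ell_3)\ne(0,0)$.

By (3.1), (5.1) and (5.10), there are numbers $c_i\ge0$ with
$$\sum_{j\in\gamma(G_{i+1})}\ell_j=c_i(p_i-p_{i+1}).$$
Applying (3.1) to the list (5.9) composed with $\gamma^{-1}$ gives
$$c_m(p_m-p_{m+1})\cdot s_{m+1}\le c_{m-1}(p_{m-1}-p_m)\cdot s_{m-1}.$$

Since $s_i$ is orthogonal to $R_i(a)$, we may replace $p_{m+1}$ by $x_{m+2}(a)$ on the left, and $p_{m-1}$ by $x_{m+1}(a)$ on the right. Both points lie on $R_m(a)$, and $e_{ma}\cdot s_{m+1}=-e_{ma}\cdot s_{m-1}>0$. We obtain
$$c_m\le\kappa_m(a)\,c_{m-1}.$$
The three factors, one for each $m$, are less than $1$. So $c_1=c_2=c_3=0$, contradicting $(\ell_1,\ell_3)\ne(0,0)$.

There is therefore no twisted rank. This completes the proofs of Proposition 3.3 and of Theorems 2.3 and 2.5. ∎

## 6. Vector quantiles and vector quantile regression

Let $\Omega$ be any set of at least three ranks, for instance a cube. Let $\mathcal Q$ be a convex cone of maps $\Omega\to\mathbb R^d$, the candidate quantile functions. We say that $\mathcal Q$ *sorts finite samples* if every finite subset of $\Omega$ lies in a finite set $I$ for which the closure of $\{q|_I:q\in\mathcal Q\}$ is a chamber. The directions $e_{ij}$ are then defined for all pairs in $\Omega$.

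A *cluster* is a proper subset $J$ of $\Omega$, with at least two elements, such that for each $k\notin J$ the vector $e_{kj}$ does not depend on $j\in J$. In words, no outside rank ever comes between two ranks of $J$ when collinear data with a generic direction are sorted. Excluding clusters rules out nesting.

**Theorem 6.1.** *Suppose that $\mathcal Q$ sorts finite samples and has no cluster. Then there is an injective compatible map $u:\Omega\to\mathbb R^d$, unique up to translation and positive scaling. Every $q\in\mathcal Q$ satisfies*
$$q(i)\in\partial\varphi(u_i)\quad\text{for all }i\in\Omega$$
*for some convex function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$.*

*Proof.* Start from any pair of ranks, and repeatedly add every $k$ such that $e_{ki}\ne e_{kj}$ for two ranks $i,j$ already obtained. As there is no cluster, every rank is reached, each through finitely many intermediate ranks.

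Given a finite set $J$ with at least two elements, enlarge it by the intermediate ranks needed to reach all of $J$ from each pair in $J$. By (A), the enlarged set has a nonconstant compatible grid. By (3.3), this grid is injective on $J$.

The directions are not all parallel, since otherwise they would order $\Omega$ totally and some upper set would be a cluster. So some triple is rigid. Fix a nondegenerate triangle realizing it, and normalize the preceding grids to agree with this triangle. The position of any other rank is then determined by its directions to the three vertices. Hence the grids fit together into a map $u$, which is unique up to the normalization.

By (B), the set $\{(u_i,q(i)):i\in\Omega\}$ is cyclically monotone. By the theorem of Rockafellar (1966), every such set lies in the subdifferential of a convex function. ∎

For $d\ge2$, the selections of subdifferentials of finite convex functions on $\mathbb R^d$, restricted to $[0,1]^d$, satisfy the assumptions. Whenever a latent rank $R$ is such that $U=u_R$ has a density, the conclusion reads $q(R)=\nabla\varphi(U)$ almost surely. This is Brenier's polar factorization.

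**Corollary 6.2.** *Under the same assumptions, suppose that $u(\Omega)$ is convex, and that $q_x:i\mapsto\alpha(i)+\beta(i)x$ belongs to $\mathcal Q$ for all $x$ in a set $\mathcal X\subset\mathbb R^N$. Then there are functions $\varphi$ and $b$ on $u(\Omega)$ such that, for $x\in\mathcal X$, the function $\varphi+b^\top x$ is convex and*
$$\alpha(i)+\beta(i)x\in\partial(\varphi+b^\top x)(u_i)\quad\text{for all }i\in\Omega.$$

*Proof.* Identify $\Omega$ with $u(\Omega)$ and fix a point $u_0$ in it. The potential of $q_x$ which vanishes at $u_0$ is
$$\varphi_x(u)=\int_0^1q_x\big(u_0+t(u-u_0)\big)\cdot(u-u_0)\,dt,$$
and this is affine in $x$. ∎

When the potentials are differentiable, this is the specification (1.1) of vector quantile regression.

## Appendix

### Proof of Lemma 5.1

The proof uses only that the $e_{ij}$ are antisymmetric unit vectors. We argue by induction on $|I|$ and assume $|I|\ge5$.

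**Case 1: some subset carries a noncollinear compatible grid.** Let $J$ be a maximal such subset, with grid $u$. We may assume $J\ne I$. Fix $p\notin J$. For $j\in J$, let $K_j\subset\mathbb R\times\mathbb R^d$ be the cone generated by $(1,u_j)$ and $(0,e_{pj})$.

For a rigid triple $T\subset J$, the three cones have a nonzero common element. This is clear if $u$ is constant on $T$. Otherwise take a nonconstant compatible grid $u'$ on $T\cup p$. If it is constant on $T$, the three vectors $e_{pj}$ coincide. If not, rigidity lets us normalize it to equal $u$ on $T$, and $(1,u'_p)$ is a common element.

Choose $i,j,l\in J$ with $u_i,u_j,u_l$ not collinear. The planes spanned by their cones are not all equal, so one of them, say that of $K_l$, differs from both others. Then $K_i\cap K_l$ and $K_j\cap K_l$ are one and the same ray. For any other $m\in J$, one of the triples $\{i,l,m\}$, $\{j,l,m\}$ is rigid, so $K_m$ contains this ray.

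If the ray contained a point $(1,u_p)$, the grid would extend to $p$, contradicting maximality. Hence $e_{pj}$ does not depend on $j\in J$, and this holds for every $p\notin J$. By induction, $(I\setminus J)\cup\{l\}$ has a nonconstant compatible grid. Extend it by a constant on $J$.

**Case 2: all compatible grids on subsets are collinear.** Then every realizable subset splits. Fix $p$, and by induction write $I\setminus p=A\sqcup B$ with $e_{ab}=w$ for $a\in A$, $b\in B$. Set
$$A'=\{a\in A:e_{ap}\ne w\},\qquad B'=\{b\in B:e_{pb}\ne w\}.$$
If either set is empty, $I$ splits. Otherwise, for $a\in A'$ and $b\in B'$, the triple $\{a,b,p\}$ can split only by isolating $p$. So $e_{pa}=e_{pb}=w'$ for a fixed $w'\ne\pm w$. If $A'=A$ and $B'=B$, then $I$ splits by isolating $p$.

By symmetry, it remains to consider $A\setminus A'\neq\emptyset$. Take $c\in A\setminus A'$, $a\in A'$, $b\in B'$, and a nonconstant compatible grid on $\{c,a,b,p\}$. Each of $u_a-u_b$ and $u_p-u_b$ is parallel to both $w$ and $w'$, so both vanish. Thus $u_c\ne u_a$ and $e_{ca}=e_{cb}=w$. Therefore $I$ splits into $A\setminus A'$ and its complement. ∎
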